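# The Price of Unexploitable Cooperation in Differentiable Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule for differentiable games should reach good outcomes in self-play, and should not reward an opponent who shapes it. We measure failure on either count by *strong regret*: the most that a single player, or all players together, could each save over $T$ rounds by behaving differently. Players see one another's parameters, but know the losses only through private values and gradients with Gaussian noise. We study smooth games in which every weighted average of the losses has a unique, non-degenerate, interior minimum, and one such minimum is strictly better for each player than being punished. Near such a game, the minimax strong regret of two players has order $\sqrt T$, provided each would rather be punished than accept the other's favourite outcome. For three or more players it has order $\log T$, provided the loss gradients at that minimum are not collinear. The lower bounds hold for all learning rules. The upper bounds are attained by a new algorithm, Impartial Gradient Descent, which needs agreed weights and regularity bounds but no convexity.

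## Contents

1. Introduction
2. Strong Regret
3. Lower Bounds
4. Impartial Gradient Descent
5. Conclusion

A. Analysis

# Chapter 1. Introduction

An agent minimising a strongly convex loss from noisy gradients pays a known price for its ignorance. Its total excess loss over $T$ steps has order $\log T$, and this cannot be improved [Haz]. When several agents learn together, two further things can go wrong. They may settle on an outcome that all of them would like to leave, or one of them may steer the others to its own advantage.

Opponent shaping uses the second phenomenon against the first. Learning with Opponent-Learning Awareness (LOLA) [Foe] differentiates through the opponent's update and often finds cooperation. Letcher's thesis [Let] shows that LOLA can also harm every player, and repairs this with Stable Opponent Shaping (SOS), which converges locally to stable fixed points [Let2]. These points may themselves be poor, because they ignore *pure opponent terms*: the parts of a player's loss that depend only on the others' parameters. The thesis therefore singles out *strong Nash equilibria*, from which neither one player nor all players together can improve. It closes by asking for an algorithm that provably reaches them.

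In the game itself there is usually nothing to reach, since interior Nash equilibria of generic smooth games are not Pareto optimal [Dub]. However, an agent that shapes its opponents is choosing a learning rule rather than a parameter. We therefore impose both requirements on the rules, and call their cumulative violation *strong regret*. Small strong regret means that self-play is nearly Pareto optimal and that no shaping algorithm gains much, even one trained on the very game being played.

We determine how small strong regret can be. Under the non-degeneracy and enforceability conditions of Theorem 2.6, the optimal order is

$$\sqrt T\quad\text{for two players},\qquad\qquad \log T\quad\text{for three or more}.$$

Three self-interested learners can thus match the rate of a single optimiser. Two cannot, unless one will accept the other's favourite outcome.

The reason is geometric. To learn the game, the players must let their private data move the parameters. A player will distort its data unless the resulting movement is orthogonal to the gradient of its own loss. If the gradients are not collinear, these orthogonal hyperplanes span the parameter space, so every direction can be learnt from players who are indifferent to it. At a Pareto optimum of two players the gradients are exactly opposed, and nobody is indifferent to the direction in which they disagree.

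Equilibrium between learning algorithms was introduced by Brafman and Tennenholtz [Bra], who construct it in finite games with publicly observed payoffs; see also [Ash]. Related guarantees exist for symmetric stochastic games [Jac], finite two-player games [DiG], multi-player bandits [Bou] and no-regret learners facing an optimiser [Col]. Folk theorems with private learning [Wis] [Sug] treat finitely many candidate games and do not give optimal rates. In differentiable games, later shaping methods [Wil] [Lu] come with no guarantee of being both efficient and unexploitable. To our knowledge, the rates above and the separation between them are new.

Several ingredients come from economics. Consulting each expert only in directions orthogonal to its bias is Battaglini's idea [Bat], and noisy experts are studied in [Amb]. The word 'impartial', and a contrast between two agents and many, appear in [Cli]. The cost of punishing two agents who cannot be told apart goes back to [Rad], and integrability obstructions to truthful reporting appear in [Jeh]. Our threats adapt R-max [Bra2], as in [Bra].

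Chapter 2 sets up the problem and states the main theorem. Chapter 3 proves the lower bounds. Chapter 4 introduces the algorithm and proves that it attains them.

# Chapter 2. Strong Regret

## 2.1 Learning in an Unknown Game

**Definition 2.1.** A *differentiable game* has $n\ge2$ players with parameters $\theta^i\in[-1,1]^{d_i}$ and smooth losses $L^i$ on $\Theta=[-1,1]^d$, where $d=\sum_i d_i\ge n$.

Throughout, $\nabla L^i$ is the full gradient, including derivatives in the opponents' parameters. The norm $|\cdot|$ is Euclidean, and $c,C$ are positive constants that may change between lines.

In round $t$ the players choose their parameters simultaneously, and $\theta_t$ becomes public. Each player then privately observes $L^i(\theta_t)$ and $\nabla L^i(\theta_t)$ for all $i$, with $N(0,1)$ noise added to each coordinate. The noise is independent across coordinates, observers and rounds. This models agents who, as in LOLA, estimate everybody's gradients from their own rollouts.

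A *learning rule* is any measurable, possibly randomised, map from a player's history to its next parameter. For a profile of rules $\pi$, write $J^i_T(\pi)=\mathbb E\sum_{t\le T}L^i(\theta_t)$.

**Definition 2.2.** The *exploitability* and *inefficiency* of $\pi$ in the game $L$ are

$$\mathrm{Ex}_T=\max_i\sup_{\tilde\pi^i}\big[J^i_T(\pi)-J^i_T(\tilde\pi^i,\pi^{-i})\big],\qquad \mathrm{In}_T=\max_\mu\min_i\big[J^i_T(\pi)-T\,\mathbb E_\mu L^i\big],$$

where $\tilde\pi^i$ ranges over all rules and $\mu$ over distributions on $\Theta$. The *strong regret* is $R_T(\pi,L)=\max\{\mathrm{Ex}_T,\mathrm{In}_T\}$.

This is a global, quantitative form of [Let, Def. 2.18], applied to rules. For $w$ in the probability simplex $\Delta$, put $L^w=\sum_iw_iL^i$. The minimax theorem gives

$$\mathrm{In}_T=\min_{w\in\Delta}\ \mathbb E\sum_{t\le T}\big[L^w(\theta_t)-\min L^w\big].\tag{2.1}$$

## 2.2 Regular Games and Threats

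**Definition 2.3.** The *threat value* of player $i$ is

$$\bar L^i=\sup_\mu\min_{\theta^i}\mathbb E_{\theta^{-i}\sim\mu}L^i(\theta^i,\theta^{-i}),$$

where $\mu$ ranges over independent randomisations of the other players. A point $\theta$ is *enforceable* if $L^i(\theta)<\bar L^i$ for all $i$.

This is the strict individual rationality condition of the folk theorem.

**Definition 2.4.** A game is *regular* if each $L^w$, $w\in\Delta$, has a unique minimiser $\theta_w$, which is interior and has positive definite Hessian. A regular two-player game has *no dictator* if $L^j>\bar L^j$ at the minimiser of $L^i$, for both orderings $\{i,j\}=\{1,2\}$.

**Example 2.5** (Tug game). Let $d_i=1$ and

$$L^i(\theta)=\tfrac12|\theta-p_i|^2,\qquad p_i=\tfrac34(\mathbf 1-2e_i).$$

Each player wants its own parameter at $-3/4$ and all others at $3/4$. The players interact only through pure opponent terms, so LOLA and SOS reduce to naive gradient descent. With exact gradients and a small learning rate they converge to the Nash equilibrium, where each loss is $\frac98(n-1)$.

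The game is regular, with $\theta_w=\sum_iw_ip_i$. For uniform $w$ each loss is $\frac98(n-1)/n$, so these algorithms have linear inefficiency. This point is enforceable, since $\bar L^i=\frac{49}{32}(n-1)$. Its gradients $\frac32(e_i-\mathbf 1/n)$ span a space of dimension $n-1$. For $n=2$ there is no dictator, since $L^2(p_1)=L^1(p_2)=\frac94>\frac{49}{32}$.

## 2.3 Main Result

There is nothing to learn in a known game, so we introduce a small amount of uncertainty. For $\omega=(\omega^1,\dots,\omega^n)\in\mathbb R^{nd}$, define the *tilted game*

$$L^i_\omega(\theta)=L^i(\theta)-\omega^i\cdot\theta.$$

For a ball $\Omega$ centred at $0$, let

$$R^*_T=\inf_\pi\sup_{\omega\in\Omega}R_T(\pi,L_\omega),$$

where $\pi$ may depend on $L$, $\Omega$ and $T$, but not on $\omega$.

**Theorem 2.6.** Let $L$ be a regular game, and suppose $\theta_w$ is enforceable for some $w\in\Delta$. For every sufficiently small ball $\Omega$, the following hold as $T\to\infty$.

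1. If $n=2$ and there is no dictator, then $R^*_T\asymp\sqrt T$.
2. If $n\ge3$ and the gradients $\nabla L^i(\theta_w)$ span a space of dimension at least two, then $R^*_T\asymp\log T$.
3. If $n=2$ and the minimiser of one of the two losses is enforceable, then $R^*_T\asymp\log T$.

The upper bounds hold well beyond tilts of a known game. Theorem 4.5 gives them uniformly over a non-parametric class that includes non-convex games, using rules that do not know $T$.

# Chapter 3. Lower Bounds

## 3.1 Stability versus Exploitation

The obstruction for two players is already visible without noise. In [Let], stability is obtained from Ostrowski's condition that the Jacobian of the update has spectral radius below one.

**Proposition 3.1.** Let $n=2$, and let $\theta\leftarrow F(\theta)$ be a $C^1$ update with an interior fixed point $\bar\theta$ satisfying Ostrowski's condition. Suppose $\bar\theta$ is Pareto optimal and both gradients $\nabla L^i(\bar\theta)$ are non-zero. Then some player can strictly lower its loss at the attracting fixed point by adding an arbitrarily small constant vector to its own update.

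*Proof.* There is no common descent direction, so $\nabla L^2(\bar\theta)=-\gamma\nabla L^1(\bar\theta)$ with $\gamma>0$. For small $b$, the map $F+b$ has an attracting fixed point $\theta(b)$, with derivative $(I-\nabla F)^{-1}$ at $b=0$. The gradients of $L^1(\theta(b))$ and $L^2(\theta(b))$ at $0$ are therefore $p$ and $-\gamma p$ for some $p\ne0$. One of the two blocks of $p$ is non-zero, and the player controlling it can gain. □

General rules may have memory, be discontinuous, or choose different points of the Pareto frontier in nearby games. The rest of this chapter deals with all of them.

## 3.2 Gaussian Samples and the Logarithmic Bound

Fix a regular game $L$. Shrinking $\Omega$ can only decrease $R^*_T$. By Proposition A.1, we may therefore assume that every $L_\omega$ with $\omega\in\Omega$ is regular, that the minimiser $\theta(w,\omega)$ of $L^w_\omega$ is smooth in $(w,\omega)$, and that

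$$L^w_\omega(\theta)-\min L^w_\omega\ge c\,|\theta-\theta(w,\omega)|^2.\tag{3.1}$$

We realise the observations as follows. Give player $j$ independent samples $\Xi^j_1,\dots,\Xi^j_{2T}\sim N(\omega,I/d)$. In round $t$, show it the gradients of the game tilted by $\Xi^j_{2t-1}$ and the values of the game tilted by $\Xi^j_{2t}$. Add independent Gaussian noise of variance $1-1/d$ and $1-|\theta_t|^2/d$ respectively. This produces exactly the law of Section 2.1.

The mean of player $j$'s samples is

$$\bar\Xi_j=\omega+\sigma Z_j,\qquad \sigma=(2Td)^{-1/2},$$

where $Z_j$ is standard Gaussian. Collect the residuals $\Xi^j_k-\bar\Xi_j$, the added noise and the player's random seed into $U_j$. All the $Z_j$ and $U_j$ are independent, with laws not depending on $\omega$. Two facts follow.

**(F1)** The trajectory is a measurable function of $(\bar\Xi_j,U_j)_{j\le n}$, and this function does not depend on $\omega$.

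**(F2)** For each $z$, player $i$ has a deviation in $L_\omega$ whose trajectory has the honest law conditioned on $Z_i=z$. It discards its observations, and runs its rule on observations simulated from $\omega+\sigma z$ and a fresh copy of $U_i$.

**Proposition 3.2.** If $L$ is regular, then $R^*_T\ge c\log T$ for large $T$.

*Proof.* Take $\omega=(h,\dots,h)$, with $h$ uniform on a small ball $D\subset\mathbb R^d$. Then $\nabla L^w_\omega(\theta)=\sum_iw_i\nabla L^i(\theta)-h$. This gradient is Lipschitz and vanishes at $\theta(w,\omega)$. Hence (2.1) and (3.1) give, for any $\pi$,

$$\sup_\omega R_T(\pi,L_\omega)\ge c\sum_{t\le T}\mathbb E\,\mathrm{dist}\big(h,\ \mathrm{conv}\{\nabla L^i(\theta_t)\}_{i\le n}\big)^2.$$

Condition on the first $2t$ samples of every player, the added noise and the seeds. These determine $\theta_t$, and so determine the convex hull. The hull lies in an affine hyperplane because $n\le d$.

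The posterior of $h$ is a Gaussian of covariance $\varsigma^2I$ conditioned on $D$, where $\varsigma^2=1/(2tn^2d)$. For large $t$, with probability at least $1/2$, this Gaussian gives $D$ mass at least $1/2$. Any slab of half-width $\varsigma/4$ has Gaussian mass below $1/4$, so its posterior mass is then below $1/2$. The $t$-th expectation is thus at least $\varsigma^2/64$. Summing over $t$ proves the claim. □

## 3.3 Two Players

**Theorem 3.3.** If $L$ is a regular two-player game with no dictator, then $R^*_T\ge c\sqrt T$ for large $T$.

We will show that smaller regret forces player 1's average loss, as a function of $\omega$, to approximately solve a system of differential equations. We then show that these equations are incompatible.

Fix $\pi$ and put $\epsilon=\sup_{\omega\in\Omega}R_T(\pi,L_\omega)/T$. We must show $\epsilon\ge c\sigma$, so assume $\epsilon\le\sigma$ and take $T$ large. Write $\omega=(a,b)$ with $a,b\in\mathbb R^d$, and write the weights as $(w,1-w)$. In the game $L_\omega$, let

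$$\ell^i=\frac1T\sum_{t\le T}L^i_\omega(\theta_t),\qquad v_i(\omega)=\mathbb E\,\ell^i,\qquad \theta_{\rm av}=\frac1T\sum_{t\le T}\theta_t.$$

**Concentration.** By (2.1) and (3.1), each $\omega\in\Omega$ has a weight $w$ with

$$wv_1+(1-w)v_2\le\min L^w_\omega+\epsilon,\qquad \frac1T\sum_{t\le T}\mathbb E|\theta_t-\theta(w,\omega)|^2\le C\epsilon.\tag{3.2}$$

In particular, $|v_i-L^i_\omega(\theta(w,\omega))|\le C\sqrt\epsilon$. By the minimax theorem, player $i$ has a mixed strategy that guarantees its threat value, so $v_i\le\bar L^i_\omega+\epsilon$. Since there is no dictator, continuity gives $w_0>0$ such that, after shrinking $\Omega$ independently of $\pi$ and $T$,

$$w_0\le w\le1-w_0.\tag{3.3}$$

We may also assume that no $L_\omega$, $\omega\in\Omega$, has a dictator.

**Coordinates on the frontier.** For $0<w<1$, write $g_i=\nabla L^i_\omega$ and $\Sigma=(\nabla^2L^w_\omega)^{-1}$, evaluated at $\theta(w,\omega)$. Then $wg_1+(1-w)g_2=0$.

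We have $g_1\neq0$. Otherwise this point would be critical for every weight. By local uniqueness in the implicit function theorem, the set of weights having it as minimiser would then be open as well as closed. Both losses would share a minimiser, giving a dictator.

Differentiating the first-order condition, and using $g_1-g_2=g_1/(1-w)$, we obtain

$$\partial_w\,L^1_\omega(\theta(w,\omega))=-\frac{g_1^\intercal\Sigma g_1}{1-w}<0.$$

We can therefore parametrise the frontier by player 1's loss $u$. Write $\vartheta(u,\omega)$ for the point $\theta(w,\omega)$ at which $L^1_\omega=u$. This is a smooth function on an open set.

**Lemma 3.4.** The divergence $q=\sum_k\partial\vartheta_k/\partial b_k$ is positive.

*Proof.* Vary $b$ with $u$ and $a$ fixed. The first-order condition and the constraint $L^1_\omega(\vartheta)=u$ give

$$\Sigma^{-1}d\vartheta+\frac{g_1}{1-w}\,dw=(1-w)\,db,\qquad g_1\cdot d\vartheta=0.$$

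Eliminating $dw$,

$$\frac{\partial\vartheta}{\partial b}=(1-w)\left(\Sigma-\frac{\Sigma g_1g_1^\intercal\Sigma}{g_1^\intercal\Sigma g_1}\right).$$

This matrix is positive semi-definite of rank $d-1\ge1$, so its trace is positive. □

Fix a smooth probability density $\rho$ with compact support in the interior of $\Omega$. The pairs $(u,\omega)$ arising from $w\in[w_0,1-w_0]$ and $\omega\in\operatorname{supp}\rho$ form a compact set. Keep $\vartheta$ unchanged near this set, and use a cutoff to extend it smoothly, with compact support, to $\mathbb R\times\mathbb R^{2d}$. By (3.2), (3.3) and Lemma 3.4, every $\omega\in\operatorname{supp}\rho$ satisfies

$$\mathbb E(\ell^1-v_1)^2+\mathbb E|\theta_{\rm av}-\vartheta(v_1,\omega)|^2\le C\epsilon,\qquad q(v_1,\omega)\ge c.\tag{3.4}$$

**The differential equations.** On the space of $(u,a,b)$, consider the vector fields

$$X_k=\partial_{a_k}-\vartheta_k\,\partial_u,\qquad Y_k=\partial_{b_k},\qquad k=1,\dots,d.$$

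They describe how player 1's loss changes when the game is tilted and the parameters stay put. The next lemma says that the graph of $v_1$ is almost tangent to all of them, in a weak sense.

**Lemma 3.5.** Let $A(u,\omega)$ be smooth and vanish for $\omega\notin\operatorname{supp}\rho$. For each $V\in\{X_k,Y_k\}_{k\le d}$,

$$\left|\int(VA)(v_1(\omega),\omega)\,d\omega\right|\le C_A\left(\frac\epsilon\sigma+\sqrt\epsilon+\sigma\right),$$

where $C_A$ does not depend on $\pi$ or $T$.

*Proof.* Let $e\in\mathbb R^{2d}$ be the coordinate direction of $a_k$ if $V=X_k$, and of $b_k$ if $V=Y_k$. Put

$$\psi=\operatorname{sign}(e\cdot Z_1)+\operatorname{sign}(e\cdot Z_2).$$

*Step 1: neither player's data can move $\ell^1$.* Fix $\omega\in\Omega$. A random variable that has mean zero and is at least $-\epsilon$ has $L^1$ norm at most $2\epsilon$. By (F2), this applies to $\mathbb E[\ell^i\mid Z_i]-v_i$ for $i=1,2$. By (3.2), it also applies to

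$$w(\ell^1-v_1)+(1-w)(\ell^2-v_2).$$

Conditioning this last variable on $Z_2$ and using (3.3), we find that $\mathbb E[\ell^1\mid Z_2]-v_1$ has $L^1$ norm at most $4\epsilon/w_0$. This is where we use that there are only two players. It follows that $|\mathbb E[(\ell^1-v_1)\psi]|\le C\epsilon$.

Now expand $A(\cdot,\omega)$ to first order at $v_1$. Since $\mathbb E\psi=0$, and the remainder is controlled by (3.4), the integral

$$\mathcal I=\int\mathbb E\big[A(\ell^1,\omega)\,\psi\big]\,d\omega$$

satisfies $|\mathcal I|\le C_A\epsilon$.

*Step 2: reflection.* Given a trajectory, define

$$\Phi(\omega')=A\Big(\frac1T\sum_{t\le T}L^1_{\omega'}(\theta_t),\ \omega'\Big),\qquad \omega'\in\mathbb R^{2d}.$$

This function vanishes outside $\operatorname{supp}\rho$, and its $C^2$ norm is bounded uniformly over trajectories. With $Z=Z_1+Z_2$, consider the map

$$(\omega,Z_1,Z_2)\longmapsto(\omega+\sigma Z,\,-Z_2,\,-Z_1).$$

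It preserves the product of Lebesgue measure on $\mathbb R^{2d}$ with the two Gaussian measures. It fixes $\bar\Xi_1$ and $\bar\Xi_2$, and hence fixes $\Phi$ by (F1). It changes the sign of $\psi$. Therefore

$$\mathcal I=\int\mathbb E[\Phi(\omega)\psi]\,d\omega=-\int\mathbb E[\Phi(\omega+\sigma Z)\psi]\,d\omega.$$

Combining the two expressions and applying Taylor's theorem,

$$-2\mathcal I=\sigma\int\mathbb E\big[(\nabla\Phi(\omega)\cdot Z)\,\psi\big]\,d\omega+O(\sigma^2).\tag{3.5}$$

Indeed, the remainder is at most $C_A\sigma^2|Z|^2\int_0^1\mathbf 1\{\omega+s\sigma Z\in\operatorname{supp}\rho\}\,ds$, whose integral over $\omega$ has expectation $O(\sigma^2)$.

*Step 3: the gradient.* By the chain rule,

$$\nabla\Phi(\omega)=\nabla_\omega A(\ell^1,\omega)-\partial_uA(\ell^1,\omega)\,(\theta_{\rm av},0).$$

By (3.4), this is within $O(\sqrt\epsilon)$ in $L^2$ of the deterministic vector $(X_1A,\dots,X_dA,Y_1A,\dots,Y_dA)$ evaluated at $(v_1,\omega)$. Also $\mathbb E[Z\psi]=\sqrt{8/\pi}\,e$. Substituting into (3.5) and dividing by $\sigma$ proves the lemma. □

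*Proof of Theorem 3.3.* The vector fields do not commute:

$$\sum_k(X_kY_k-Y_kX_k)=q\,\partial_u.$$

Let $A_0(u,\omega)=u\rho(\omega)$. Apply Lemma 3.5 with $(V,A)=(X_k,Y_kA_0)$ and with $(V,A)=(Y_k,X_kA_0)$, then subtract and sum over $k$. Together with (3.4), this gives

$$c\le\int q(v_1(\omega),\omega)\,\rho(\omega)\,d\omega\le C\left(\frac\epsilon\sigma+\sqrt\epsilon+\sigma\right).$$

The last two terms tend to zero as $T\to\infty$. Hence $\epsilon\ge c\sigma$, and so $T\epsilon\ge c\sqrt T$. □

**Remark 3.6.** The rules enter only through (F1) and (F2). The theorem therefore survives free communication and shared random seeds. It also survives exact access to all derivatives of order two and higher, since these do not depend on $\omega$.

# Chapter 4. Impartial Gradient Descent

We now construct rules attaining these bounds. The players agree in advance on weights $w\in\Delta$, and we write $W=L^w$.

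**Definition 4.1.** For $0<\kappa\le1\le B$, let $\mathcal G(w,B,\kappa)$ be the class of games satisfying the following.

- **(G1)** Each $L^i$ and its derivatives up to order three are bounded by $B$ in operator norm.
- **(G2)** Some $\theta^*$ at distance at least $\kappa$ from $\partial\Theta$ satisfies $W(\theta)\ge W(\theta^*)+\kappa|\theta-\theta^*|^2$ on $\Theta$.
- **(G3)** The losses $L^i_*=L^i(\theta^*)$ satisfy $L^i_*\le\bar L^i-\kappa$.
- **(G4)** If $n\ge3$, the matrix $G^*$ with columns $g^*_i=\nabla L^i(\theta^*)$ has second largest singular value at least $\kappa$.

Constants in this chapter depend only on $B$, $\kappa$ and the dimensions.

In outline, each player runs its own stochastic gradient descent on $W$, and everybody plays the points it requests. Each request is followed by its mirror image about a common centre, which cancels its first-order effect on the losses. For $n\ge3$, the centre is chosen so that no player can move it in its own favour to first order. What remains is of second order and is covered by a small fine.

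## 4.1 Impartial Averages

For $G=(g_1,\dots,g_n)\in[-B,B]^{d\times n}$, put

$$Q_j=|g_j|^2I-g_jg_j^\intercal,\qquad Q=\sum_jQ_j.$$

Define $P_j(G)=Q_jQ^{-1}$ if $Q\succeq\kappa^2I/2$, and $P_j(G)=I/n$ otherwise.

**Lemma 4.2.** Let $n\ge3$. For all such $G$ we have $\sum_jP_j(G)=I$, $|P_j(G)|\le C$ and $|P_j(G)-P_j(G^*)|\le C|G-G^*|$. Moreover,

$$(g_j^*)^\intercal P_j(G^*)=0.\tag{4.1}$$

*Proof.* The first two claims are immediate. Since $Q=\operatorname{tr}(GG^\intercal)I-GG^\intercal$, condition (G4) gives $Q\succeq\kappa^2I$ at $G^*$. Hence $P_j=Q_jQ^{-1}$, with bounded derivative, within a fixed distance of $G^*$. Beyond that distance the third claim follows from boundedness. Finally, $g_j^\intercal Q_j=0$. □

## 4.2 Threats

The algorithm runs in blocks. Fix a block length $\Lambda\ge2$, and set

$$r=\frac{\kappa}{3B},\qquad\eta=\frac{\kappa r^2}3,\qquad m=\lceil2\eta^{-2}\log\Lambda\rceil.$$

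An average of $m$ independent centred Gaussians of variance at most one exceeds $\eta$ in absolute value with probability at most $2/\Lambda$. Choose a finite product grid $\Gamma=\prod_j\Gamma^j\subset\Theta$ such that playerwise rounding $\theta\mapsto[\theta]$ moves points by at most $\eta/B$. All ties are broken by fixed measurable rules.

The *threat against $i$* is the following routine, which can be paused and resumed. It keeps a public table $\tilde L:\Gamma\to[-B,B]$, initially equal to $B$ everywhere. Player $i+1$ (modulo $n$) acts as judge.

- In an *ordinary round*, the players other than $i$ use fresh private coins to draw from a product distribution on their grids maximising $\min_{\theta^i\in\Gamma^i}\mathbb E\tilde L$. The round counts as a visit to $[\theta_t]$.
- After the $m$-th visit to a grid point, the routine's next round is a *reporting round*. The judge averages the values of $L^i$ that it observed on those visits, clips the result to $\hat\ell\in[-B,B]$, and plays $(\hat\ell/B)e_1$. The other punishers play $0$. The table entry is replaced by $B$ times the first coordinate played by the judge.

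Call $L^i(\theta_t)-L^i_*$ the *excess* of player $i$ in round $t$.

**Lemma 4.3.** Suppose the players other than $i$ follow this routine on a set of rounds, membership of which is decided by the preceding history. Let $N$ be the number of such rounds among the first $t\le\Lambda$. Whatever player $i$ does, its expected total excess in those rounds is at least $\frac\kappa2\,\mathbb EN-C\log\Lambda$.

*Proof.* For each grid point, draw in advance the noise that the judge will see on its first $m$ visits, and condition on it. With probability at least $1-C/\Lambda$, all these noise averages are at most $\eta$ in absolute value. The complementary event contributes $O(1)$ to both sides.

On the good event, replaced entries are within $2\eta$ of $L^i$. Hence $\tilde L\ge L^i-2\eta$ on $\Gamma$ at all times. Rounding the distributions in Definition 2.3 shows that the maximin value of the table is at least $\bar L^i-3\eta$. In each ordinary round, the conditional expectation of $\tilde L([\theta_t])$ is at least this value.

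Once the visited entry has been replaced, $L^i(\theta_t)\ge\tilde L([\theta_t])-3\eta$. At most $(m+1)|\Gamma|$ rounds are reporting rounds or visits to unreplaced entries, and each costs $O(1)$. The result follows from (G3), since $6\eta\le\kappa/2$. □

## 4.3 The Algorithm

The players communicate through their parameters. Player $j$ *announces* a number $\beta\in[-B,B]$ *near* $z\in\Theta$ by playing

$$(1-1/\Lambda)z^j+\frac{\beta}{B\Lambda}e_1.$$

This is feasible and within $C/\Lambda$ of $z^j$. Vectors are announced one coordinate per round, by all players at once. A *report* is a pair $y=(x,G)\in\Theta\times[-B,B]^{d\times n}$, estimating $y^*=(\theta^*,G^*)$. We write $\Pi_D$ for projection onto a convex set $D$, and $\Pi=\Pi_\Theta$.

---

**Algorithm 1: one block of Impartial Gradient Descent (IGD)**

**Input:** $w,B,\kappa$, a fine rate $K$ and a length $\Lambda$. The block stops after $\Lambda$ rounds.

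**Survey.** Play each point of $\Gamma$ for $m$ rounds. Player $j$ lets $x^j_1$ be the point with its lowest average observation of $W$, and sets $D^j=\{x\in\Theta:|x-x^j_1|\le2r\}$. It announces $y^j_1=(x^j_1,0)$ near $0$.

**For cycles $s=1,2,\dots$:**

1. **Centre and fines.** If $n\ge3$, let $\bar y_s=(\bar x_s,\bar G_s)$ be the coordinatewise median of the reports $y^j_s=(x^j_s,G^j_s)$, and set
$$z_s=\sum_jP_j(\bar G_s)\,x^j_s,\qquad f^j_s=K|y^j_s-\bar y_s|^2.$$
If $n=2$, set $z_s=\frac12(x^1_s+x^2_s)$ and $f^1_s=f^2_s=K|x^1_s-x^2_s|$.
2. **Sanction.** For each $j$, run the threat against $j$ until it has run for $\lceil\sum_{k\le s}f^j_k\rceil$ rounds in total. If $n\ge3$, the threats run in turn and their target plays $0$. If $n=2$, they run simultaneously.
3. **Probe.** For $j=1,\dots,n$, play $x^j_s$ and then $\Pi(2z_s-x^j_s)$.
4. **Update.** Let $\hat G^j_s$ be the matrix of gradients observed by $j$ in its own probe at $x^j_s$. Player $j$ sets
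$$x^j_{s+1}=\Pi_{D^j}\Big(x^j_s-\frac2{\kappa s}\hat G^j_sw\Big),$$
and lets $G^j_{s+1}$ be $\frac1s\sum_{k\le s}\hat G^j_k$, clipped entrywise to $[-B,B]$.
5. **Announce** $y^j_{s+1}$ near $\Pi(z_s)$.

**Breach.** Outside sanction rounds, a player who fails to play a prescribed point or to make a valid announcement commits a breach. The others then run the threat against that player for the rest of the block.

---

Steps 3 and 5 take $M=2n+(n+1)d$ rounds, which we call the *working rounds* of the cycle. IGD runs blocks of lengths $\Lambda_k=2^{2^k}$, $k\ge0$, forgetting everything between blocks.

A false report is not a breach, since nobody can detect it. It also has no effect on the other players' reports. To make this precise, draw in advance the noise that each player sees in the survey and in its own probes. For an honest player $j$, this noise defines an infinite sequence $y^j_1,y^j_2,\dots$. Whatever the others do, the reports actually made by $j$ form an initial segment of that sequence.

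**Lemma 4.4.** For $s\le\Lambda$, this sequence satisfies

$$\mathbb E|y^j_s-y^*|^2\le C/s,\qquad|\mathbb Ex^j_s-\theta^*|\le C/s.$$

These are standard estimates for stochastic approximation, and are proved in Appendix A.

## 4.4 Theoretical Guarantees

**Theorem 4.5.** There is a fine rate $K$, depending only on $B$, $\kappa$ and the dimensions, with the following property. Let $\pi$ be the profile in which everybody runs IGD. Put $\beta_T=\sqrt T$ if $n=2$ and $\beta_T=\log T$ if $n\ge3$. For every $L\in\mathcal G(w,B,\kappa)$, every $T\ge2$, every player $i$ and every rule $\tilde\pi^i$,

$$J^i_T(\pi)\le TL^i_*+C\beta_T,\qquad J^i_T(\tilde\pi^i,\pi^{-i})\ge TL^i_*-C\beta_T.\tag{4.2}$$

Consequently $R_T(\pi,L)\le C\beta_T$, and in self-play $\sum_{t\le T}\mathbb E|\theta_t-\theta^*|^2\le C\beta_T$.

*Proof.* We first consider the initial $t\le\Lambda$ rounds of a single block. All players except possibly $i$ are honest. Define

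$$\zeta_s^2=\sum_{j\ne i}|y^j_s-y^*|^2,$$

so that $\mathbb E\zeta_s^2\le C/s$ by Lemma 4.4.

Let $\tau$ be the number of cycles completed without breach. Let $S=\lfloor t/M\rfloor$, which is a deterministic upper bound on $\tau$. Let $N$ count the rounds in which the threat against $i$ runs, and let $N'$ count all other sanction rounds. The survey and the working rounds of an unfinished cycle number at most $C\log\Lambda$. Since each cycle begins with its sanctions,

$$\sum_{s\le\tau}f^i_s\le N,\qquad M(S-\tau)\le N+N'+C\log\Lambda.\tag{4.3}$$

*Step 1: one cycle, $n\ge3$.* Each coordinate of the median lies between two honest values, so $|\bar y_s-y^*|\le\zeta_s$. Write $\delta_s=|y^i_s-\bar y_s|$. Then every report is within $\zeta_s+\delta_s$ of $y^*$. Lemma 4.2 gives $|z_s-\theta^*|\le C(\zeta_s+\delta_s)$ and

$$g^*_i\cdot(z_s-\theta^*)=\lambda_s+O(\zeta_s^2+\delta_s^2),\qquad\lambda_s=\sum_{j\ne i}(g_i^*)^\intercal P_j(G^*)(x^j_s-\theta^*).$$

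The term $j=i$ is absent by (4.1). Thus $\lambda_s$ is defined for all $s$, is unaffected by player $i$, and satisfies $|\lambda_s|\le C\zeta_s$ and $|\mathbb E\lambda_s|\le C/s$.

For every $p\in\mathbb R^d$,

$$\big|L^i(\Pi p)-L^i_*-g^*_i\cdot(p-\theta^*)\big|\le C|p-\theta^*|^2.$$

This is Taylor's theorem when $|p-\theta^*|\le\kappa$, and follows from the Lipschitz bound otherwise. Up to an error $C/\Lambda$, the working rounds are played at the projections of $M$ points. These points have mean $z_s$, and all lie within $C(\zeta_s+\delta_s)$ of $\theta^*$. So the total excess $E_s$ of player $i$ in the working rounds of a completed cycle satisfies

$$|E_s-M\lambda_s|\le C_1\big(\zeta_s^2+f^i_s/K+1/\Lambda\big),\tag{4.4}$$

where $C_1$ does not depend on $K$. Choose $K=4C_1/\kappa$.

*Step 2: one block, $n\ge3$.* Put $\mathcal Z=\sum_{s\le S+1}\zeta_s^2$, so that $\mathbb E\mathcal Z\le C\log\Lambda$. Each $j\ne i$ has $f^j_s\le4K\zeta_s^2$, and hence $N'\le C(1+\mathcal Z)$.

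Player $i$ can influence $\tau$, for instance by committing a breach when the honest errors are running against it. We therefore compare with the deterministic horizon $S$. From $|\lambda|\le\kappa/4+\lambda^2/\kappa$ and (4.3),

$$M\sum_{\tau<s\le S}|\lambda_s|\le\frac\kappa4N+C(\mathcal Z+\log\Lambda).$$

Let $E$ be the total excess of $i$ outside the $N$ rounds of threat. Summing (4.4), using (4.3) to bound the fines, and bounding the excess of each remaining round by $2B$, we obtain

$$\Big|E-M\sum_{s\le S}\lambda_s\Big|\le\frac\kappa2N+C(\mathcal Z+\log\Lambda).$$

Taking expectations gives $|\mathbb EE|\le\frac\kappa2\mathbb EN+C\log\Lambda$. Adding Lemma 4.3 cancels the term in $N$. The expected total excess of $i$ is therefore at least $-C\log\Lambda$, whatever it does.

If $i$ is also honest, then $\mathbb Ef^i_s\le C/s$ by Lemma 4.4. Hence $\mathbb EN\le1+\sum_{s\le S+1}\mathbb Ef^i_s\le C\log\Lambda$, and its expected total excess is at most $C\log\Lambda$.

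*Step 3: one block, $n=2$.* Here $N'=0$. Every working round of cycle $s$ is played within $\zeta_s+|x^1_s-x^2_s|+C/\Lambda$ of $\theta^*$. Therefore

$$|E_s|\le C_1(\zeta_s+f^i_s/K+1/\Lambda).$$

With $K=4C_1/\kappa$ and $\mathbb E\zeta_s\le C/\sqrt s$, this gives $|\mathbb EE|\le\frac\kappa4\mathbb EN+C(\sqrt t+\log\Lambda)$. By Lemma 4.3, the expected total excess is at least $-C(\sqrt t+\log\Lambda)$. If $i$ is honest then $\mathbb EN\le C\sqrt t$, and the expected total excess is at most $C(\sqrt t+\log\Lambda)$.

*Step 4: all blocks.* Honest players start each block afresh, so these bounds hold conditionally on earlier blocks. Since $\Lambda_k=\Lambda_{k-1}^2$, every block meeting the first $T$ rounds has $\log\Lambda_k\le2\log T$, and these logarithms sum to at most $4\log T$. The square roots of the numbers of rounds used in these blocks sum to $O(\sqrt T)$. This proves (4.2).

Subtracting the two inequalities in (4.2) bounds $\mathrm{Ex}_T$. Averaging the first with weights $w$ bounds $\mathrm{In}_T$ by (2.1), and bounds the squared distances by (G2). □

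The two-player obstruction disappears if one player accepts the other's favourite point.

**Proposition 4.6.** Let $n=2$ and $w=(1,0)$. Modify IGD by taking $z_s=x^1_s$ and $f^1_s=f^2_s=K|x^1_s-x^2_s|^2$. Then Theorem 4.5 holds with $\beta_T=\log T$.

*Proof.* Now $g^*_1=0$. Hence $\lambda_s=g^*_i\cdot(z_s-\theta^*)$ vanishes if $i=1$, and depends only on the honest player if $i=2$. With $\delta_s=|x^1_s-x^2_s|$, both requested points lie within $\zeta_s+\delta_s$ of $\theta^*$, so (4.4) holds as before. Steps 2 and 4 then apply with $N'=0$. □

*Proof of Theorem 2.6.* The lower bounds are Theorem 3.3 and Proposition 3.2. Threat values are continuous in $\omega$. By Proposition A.1, all sufficiently small tilts of $L$ therefore belong to a single class $\mathcal G(w,B,\kappa)$, where in the third case $w=(1,0)$ after relabelling. The upper bounds are Theorem 4.5 and Proposition 4.6. □

## 4.5 Caveats

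Following [Let, Def. 2.18], strong regret accounts for single players and for all players together. It does not cover coalitions of intermediate size, and it does not require threats to be credible once triggered. Deviations may be tailored to the true game, and Theorem 3.3 uses this freedom.

IGD needs agreed weights and known bounds $B,\kappa$. Its grid makes the constants exponential in the dimension, so the rates are optimal in $T$ only. Parameters are observed exactly. Finally, our optima are interior, which excludes boundary outcomes such as permanent cooperation in the iterated prisoner's dilemma.

# Chapter 5. Conclusion

We asked whether learning rules can cooperate efficiently while leaving almost nothing to an opponent who shapes them. For the games in Theorem 2.6 they can, and we found the optimal rate. With three or more players and non-collinear gradients, strategic behaviour costs only a constant factor over ordinary stochastic optimisation. With two players and no dictator, the cost rises from $\log T$ to $\sqrt T$, whatever the architecture, memory or order of opponent modelling. Opponent shaping has mostly been studied with two players, which in this sense is the hard case.

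Three questions remain. The first is the optimal rate against intermediate coalitions. The second is whether threats can be made credible at no further cost. The third is which classes of games admit the same rates with polynomial dependence on the dimension.

# Appendix A. Analysis

**Proposition A.1.** If $L$ is regular, then so is $L_\omega$ for all $\omega$ in some ball about $0$. On this ball $\theta(w,\omega)$ is smooth, stays a positive distance from $\partial\Theta$, and satisfies (3.1) with a uniform constant.

*Proof.* Fix $w'\in\Delta$. The Hessian of $L^{w'}$ is uniformly positive definite on a closed interior ball about $\theta_{w'}$. Outside the concentric ball of half the radius, $L^{w'}$ exceeds its minimum by a positive amount. Both properties persist for $(w,\omega)$ near $(w',0)$. They give a unique minimiser in the smaller ball, with uniform quadratic growth on the bounded set $\Theta$. This minimiser is smooth by the implicit function theorem. Finitely many such neighbourhoods cover $\Delta\times\{0\}$. □

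*Proof of Lemma 4.4.* We omit the index $j$. With probability at least $1-C/\Lambda$, all survey averages of $W$ are accurate to within $\eta$. Reports are bounded, so the complementary event contributes at most $C/\Lambda\le C/s$. Condition on an accurate survey.

Then $W(x_1)\le W(\theta^*)+3\eta$, so $|x_1-\theta^*|\le r$ by (G2). Hence $D$ contains the ball of radius $r$ about $\theta^*$ and lies in the ball of radius $3r$. On the larger ball, (G1) and (G2) give $\kappa I\preceq\nabla^2W\preceq BI$.

We use the following fact, which is immediate by induction. If a bounded non-negative sequence satisfies $a_{s+1}\le(1-\gamma/s)a_s+Cs^{-k-1}$ for large $s$, with $\gamma>k$, then $a_s=O(s^{-k})$.

Put $u_s=x_s-\theta^*$, $\alpha_s=2/(\kappa s)$ and $p_s=u_s-\alpha_s\nabla W(x_s)$. Once $\alpha_s\le1/B$, the Hessian bounds give $|p_s|\le(1-2/s)|u_s|$. The error before projection is $\tilde u_{s+1}=p_s-\alpha_s\nu_s$, where $\nu_s$ is a fresh centred Gaussian with covariance at most $I$. Projection gives $|u_{s+1}|\le|\tilde u_{s+1}|$. Odd moments of $\nu_s$ vanish, so

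$$\mathbb E\big[|\tilde u_{s+1}|^4\mid x_s\big]\le|p_s|^4+\frac{C|p_s|^2}{s^2}+\frac C{s^4}\le\Big(1+\frac1s\Big)|p_s|^4+\frac C{s^3}\le\Big(1-\frac3s\Big)|u_s|^4+\frac C{s^3}$$

for large $s$. Hence $\mathbb E|u_s|^4$ and $\mathbb E|\tilde u_s|^4$ are $O(s^{-2})$, and $\mathbb E|u_s|^2\le C/s$.

Projection moves the iterate only if $|\tilde u_{s+1}|>r$, and then by at most $|\tilde u_{s+1}|$. Its expected displacement is thus at most $r^{-3}\mathbb E|\tilde u_{s+1}|^4=O(s^{-2})$. Also $\nabla W(x_s)=\nabla^2W(\theta^*)u_s+O(|u_s|^2)$. Therefore

$$\mathbb Eu_{s+1}=\big(I-\alpha_s\nabla^2W(\theta^*)\big)\mathbb Eu_s+O(s^{-2}).$$

The matrix has operator norm at most $1-2/s$ for large $s$, so $|\mathbb Eu_s|\le C/s$.

Finally, clipping does not increase the distance to $G^*$. By Minkowski's inequality,

$$\big(\mathbb E|G_{s+1}-G^*|^2\big)^{1/2}\le\frac Cs\sum_{k\le s}\big(\mathbb E|u_k|^2\big)^{1/2}+\frac C{\sqrt s}\le\frac C{\sqrt s}.\qquad\square$$
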